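# A short proof of the oracle property for longitudinal survey data, under corrected conditions

Claude

*Autonomous unpublished manuscript*

**Highlights**

- One Lipschitz bound for the scoring map handles the census, survey-weighted and penalized estimators.
- The proof assumes uniformly smooth scores and a locally uniform penalty condition.
- Normality uses a design central limit theorem, which is proved for noninformative designs and assumed otherwise.
- Counterexamples show that none of these three conditions can simply be deleted.

**Abstract.** Wang, Wang and Wang (2014) stated an oracle theorem for survey-weighted penalized generalized estimating equations. As printed, the theorem is false. Its proof relies on three unlisted conditions: smoothness of the scores uniformly over units, local uniformity in the penalty condition, and a design central limit theorem. Its covariance matrix must also be computed within the active submodel. With these corrections, we give a short, self-contained proof of all five conclusions and of the companion theorem on the unpenalized estimator. The proof rests on the fact that the Fisher scoring map is nearly constant on a ball of radius $N^{-1/4}$. The added penalty condition is automatic for concave penalties, and the central limit condition is automatic when the design does not depend on the responses.

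*Keywords:* Fixed point; Generalized estimating equations; Oracle property; Sampling weights; Superpopulation

## 1. Introduction

Longitudinal surveys follow a probability sample over several waves, and they often record many more covariates than a regression model needs. A selection procedure for such data faces two sources of randomness: the model that generates the finite population, and the design that draws the sample.

The generalized estimating equations (GEE) of [13] were adapted to surveys by [14] and studied under both sources of randomness by [5]. For non-survey data, [8] established the oracle property of nonconcave penalties, and [12] extended it to estimating functions. Wang, Wang and Wang [18] combined these lines of work. Their main result, Theorem 2, asserts that the survey-weighted penalized GEE has a sparse, consistent and asymptotically normal approximate solution.

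The proof in [18] is the only one of this result known to us. It uses two sign arguments on spheres, remainder bounds obtained by analogy with [17], an expansion of the penalty, the oracle theorem of [12] for the census, and two convolution arguments. Related treatments do not remove this work. Local linearity of the estimating function is a hypothesis in [12]. The short argument in [7, Corollary 1] concerns the unpenalized survey GEE, assumes uniform convergence of the Jacobian, and starts from a root in a root-$n$ neighborhood. The theory in [10] allows a diverging dimension, and uses a sphere argument and chaining.

In this paper, we replace the steps of [18] by one estimate. On a ball of radius $N^{-1/4}$, the scoring map has a Lipschitz constant tending to zero. The ball is large enough to contain the census root eventually, for almost every population. A single scoring step from *any* point of the ball then approximates the estimator. Starting from the census root gives the design-based conclusions, and starting from the true parameter gives the joint ones. The penalty enters only through its size, and no penalized census estimator is needed.

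The tools are classical. Brouwer's theorem was applied to likelihood equations by [1], and a Newton-type contraction for unpenalized equations appears in [11], the closest precedent for our Lemma A.2. Solving the active equations first and then checking the others is standard [9,12]. Conditioning on the population to combine two normal limits follows [15].

The theorem of [18] cannot be proved exactly as printed, because that statement is false. We prove all its conclusions after correcting the covariance and making three conditions explicit: uniform smoothness, uniformity in the penalty condition, and, for normality under informative designs, a design central limit theorem.

Section 2 gives the setting and results. Section 3 justifies each correction by a counterexample, and Section 4 contains closing remarks. The proofs are in the Appendix.

## 2. Methodology

### 2.1. General setting

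Let $U_N=\{1,\dots,N\}$. Unit $i$ has an $m_i\times d$ covariate matrix $x_i$ and a response vector $y_i$, where $d$ is fixed and $m_i\le m$. The covariates are fixed or conditioned upon. The responses are independent across units, with $Ey_i=\mu(x_i\beta_0)$ for a differentiable inverse link $\mu$. Write $\beta_0=(\beta_{01}^T,0^T)^T$, where the $d_a$ entries of $\beta_{01}$ are nonzero.

Given $\mathcal F_N=\{(x_i,y_i):i\in U_N\}$, a sample $s$ of size $n=n_N$ is drawn with inclusion probabilities $\pi_i$ and $\pi_{ik}$. The design may depend on the responses; if it does not, we call it *noninformative*. Put $z_i=I(i\in s)/\pi_i-1$.

The symbol $E_p$ denotes design expectation given $\mathcal F_N$. The orders $o_p$ and $O_p$ refer to design probability, for almost every sequence of responses. The symbols $\mathrm{pr}$, $E$, $o_P$ and $O_P$ refer to the joint law. By bounded convergence and Fatou's lemma, $o_p$ implies $o_P$ and $O_p$ implies $O_P$. Vectors and matrices carry the Euclidean norm of their entries.

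### 2.2. Census, survey-weighted and penalized GEE

Let $\Delta_i(\beta)$ be the diagonal matrix of derivatives of $\mu$ at $x_i\beta$. Let $G_i(\beta)$ be the positive definite working covariance, with nuisance parameters held fixed. Define
$$W_i=x_i^T\Delta_iG_i^{-1},\qquad u_i(\beta)=W_i(\beta)\{y_i-\mu(x_i\beta)\},\qquad h_i=W_i\Delta_ix_i .$$
The census and survey-weighted estimating functions are
$$S_N(\beta)=\sum_{i\in U_N}u_i(\beta),\qquad \widehat S(\beta)=\sum_{i\in s}\pi_i^{-1}u_i(\beta).$$
For penalties $p_j=p_{\lambda_j}$ that depend on $n$ and are differentiable on $(0,\infty)$, the penalized estimating function has coordinates
$$\widehat S_j^{\mathcal P}(\beta)=\widehat S_j(\beta)-Np_j'(|\beta_j|)\operatorname{sgn}(\beta_j).$$
The scaled sampling error is
$$T_N(\beta)=\frac{\sqrt n}{N}\{\widehat S(\beta)-S_N(\beta)\}=\frac{\sqrt n}{N}\sum_{i\in U_N}z_iu_i(\beta),\qquad T_N=T_N(\beta_0).$$

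### 2.3. Asymptotic results

The first six conditions are those of [18]. Conditions on the design hold almost surely, with nonrandom constants and limits.

- **(C1)** $n/N\to f\in(0,1]$.
- **(C2)** $\pi_i\ge a>0$, $\pi_{ik}\ge a^*>0$, and $\limsup_N n\max_{i\ne k}|\pi_{ik}-\pi_i\pi_k|\le C$.
- **(C3)** Each $u_i$ and $h_i$ is continuous near $\beta_0$.
- **(C4)** $\|u_i(\beta_0)\|\le M$, and the eigenvalues of $h_i(\beta_0)$ lie in a fixed compact subset of $(0,\infty)$.
- **(C5)** For $\beta$ near $\beta_0$, the limit of the census root, $E_p\{T_N(\beta)T_N(\beta)^T\}$ tends to a nonsingular matrix $\Omega(\beta)$. Write $\Omega=\Omega(\beta_0)$.
- **(C6)** (i) For fixed $t>0$, $\sqrt n\,p_j'(t)\to0$ and $\sqrt n\,p_j''(t)\to0$. (ii) For every $c>0$, $\sqrt n\inf_{0<t\le c/\sqrt n}p_j'(t)\to\infty$.

The next three conditions are not listed in [18].

- **(C7)** On a fixed ball about $\beta_0$, each $W_i$ is differentiable, and $D_i=\partial u_i/\partial\beta^T$ satisfies
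$$\|D_i(\beta)\|\le L,\qquad \|D_i(\beta)-D_i(\beta_0)\|+\|h_i(\beta)-h_i(\beta_0)\|\le\omega(\|\beta-\beta_0\|).$$
Here $L$ and the nondecreasing function $\omega$ are nonrandom and do not depend on $i$, and $\omega(0+)=0$.
- **(C8)** Each $p_j'$ is continuous on $(0,\infty)$, and $\sqrt n\,p_j'\to0$ uniformly on compact subsets of $(0,\infty)$.
- **(C9)** Almost surely, $T_N\mid\mathcal F_N\to N(0,\Omega)$ in distribution.

Each supports a step of the original proof. Condition (C7) replaces the uniform derivative bounds taken there from [17]. It holds, for example, in the logistic model with bounded covariates and bounded inverse working correlations. Condition (C8) addresses the evaluation of the penalty at random points. It follows from (C6) for concave penalties, including HARD and SCAD, because a monotone derivative is continuous and is bounded on an interval by its endpoint values. Condition (C9) is invoked without proof in Appendices A.2 and A.3 of [18].

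Let $H_N=N^{-1}\sum_{i\in U_N}h_i(\beta_0)$ and $Q_N=N^{-1}\sum_{i\in U_N}\operatorname{Var}u_i(\beta_0)$. Denote the leading $d_a\times d_a$ blocks of $H_N,Q_N,\Omega$ by $H_{N1},Q_{N1},\Omega_1$, and set
$$V_1=H_N^{-1}\Omega H_N^{-1},\qquad V_2=H_N^{-1}Q_NH_N^{-1},$$
$$V_{11}=H_{N1}^{-1}\Omega_1H_{N1}^{-1},\qquad V_{22}=H_{N1}^{-1}Q_{N1}H_{N1}^{-1}.\tag{1}$$
By (C4) and (C5), the eigenvalues of $H_N,H_{N1},V_1,V_{11}$ stay away from zero and infinity. Also put
$$q_{01}=-\{p_j'(|\beta_{0j}|)\operatorname{sgn}(\beta_{0j})\}_{j\le d_a},\qquad J_{01}=\operatorname{diag}\{p_j''(|\beta_{0j}|)\}_{j\le d_a}.$$

Let $\beta_N$ be the root of $S_N$ within distance $N^{-1/4}$ of $\beta_0$. Let $\beta_{N0}$ be the corresponding census root for the first $d_a$ covariates, padded with zeros. Lemma A.2 shows that, almost surely, both exist and are unique for large $N$.

**Theorem 1.** *Under (C1)–(C5) and (C7), there is a $\widetilde\beta$ that solves $\widehat S(\widetilde\beta)=0$ with design probability tending to one, almost surely, and has the following properties.*

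(i) *$\widetilde\beta-\beta_N=O_p(n^{-1/2})$. In particular, $\widetilde\beta$ is design consistent.*

(ii) *Almost surely $\sqrt n\,V_1^{-1/2}(\widetilde\beta-\beta_N)\mid\mathcal F_N\to N(0,I)$ in distribution, if and only if (C9) holds.*

(iii) *Under (C9), $\sqrt n\,(V_1+fV_2)^{-1/2}(\widetilde\beta-\beta_0)\to N(0,I)$ in distribution.*

**Theorem 2.** *Under (C1)–(C8), there is a $\widehat\beta=(\widehat\beta_1^T,\widehat\beta_2^T)^T$ with the following properties.*

(i) *$\widehat\beta-\beta_{N0}=O_p(n^{-1/2})$ and $\widehat\beta-\beta_0=O_P(n^{-1/2})$.*

(ii) *$\mathrm{pr}\{\widehat S_j^{\mathcal P}(\widehat\beta)=0,\ j\le d_a\}\to1$.*

(iii) *$\mathrm{pr}(\widehat\beta_2=0)\to1$.*

(iv) *With probability tending to one, for all $j>d_a$ and $0<\epsilon\le n^{-1/2}$,*
$$\widehat S_j^{\mathcal P}(\widehat\beta+\epsilon e_j)<0<\widehat S_j^{\mathcal P}(\widehat\beta-\epsilon e_j),$$
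*where $e_j$ is the $j$th coordinate vector.*

(v) *If (C9) also holds, then, in distribution,*
$$\sqrt n\,(V_{11}+fV_{22})^{-1/2}\{\widehat\beta_1-\beta_{01}+(H_{N1}+J_{01})^{-1}q_{01}\}\to N(0,I).$$

**Proposition 1.** *For a noninformative design, (C1), (C2), (C4) and (C5) imply (C9).*

Thus noninformative designs need no design condition beyond those printed in [18].

**Remark 1.** The statements match those of [18] as follows.

- Part (iv) implies the zero-crossing property stated there. We read its outer limit in probability, since no joint law of the samples for different $N$ is specified.
- Our covariance matrices may be replaced by their limits when these exist. Evaluating $\Omega$ and $h_i$ at $\beta_N$ gives the same limits, by (C7) and Lemma A.1.
- Theorem 2 of [18] describes $V_{11},V_{22}$ as blocks of $V_1,V_2$, which Example 4 refutes. Since $J_{01}\to0$, definition (1) agrees asymptotically with the sandwich forms in Eq. (9) and Section 3.2 of that paper.
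- In Theorem 1, $\beta_N$ is unpenalized, as it is in the original proof.

## 3. Counterexamples

Each example satisfies (C1)–(C6), but no estimator has properties (i)–(iii) and the printed property (v). Let $\varepsilon_i$ be independent fair signs and $n=\lfloor N/2\rfloor$.

Unless stated otherwise, we take $d=d_a=m=1$, the identity link, $x_i=G_i=\beta_0=1$ and $y_i=1+\varepsilon_i$. We use simple random sampling and the SCAD penalty with $\lambda=n^{-1/4}$, whose derivative eventually vanishes near 1. In this baseline, $\Omega=1/2$ and $V_{11}+fV_{22}=1$.

### 3.1. Example 1: scores that are not uniformly smooth

Let $c_i$ alternate between 1 and 3. Choose smooth functions $k_i$ with values in $[1,3]$, such that $k_i(1)=1$ and $k_i(\beta)=c_i$ for $|\beta-1|\ge4^{-i}$.

Take $x_i=4^i$ and $y_i=x_i(1+\varepsilon_i)$. Choose a variance function with $v(x_i\beta)=x_i^2/k_i(\beta)$ for $|\beta-1|\le1/2$; the intervals involved are disjoint. Then $u_i(\beta)=k_i(\beta)(1+\varepsilon_i-\beta)$ and $h_i=k_i$. Condition (C5) holds with $\Omega(1)=1/2$ and $\Omega(\beta)=\{5+(1-\beta)^2\}/2$ otherwise.

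Property (v) would give $1/N\le|\widehat\beta-1|\le1/2$ with probability tending to one. Then (ii) yields
$$(\widehat\beta-1)\sum_{i\in s}c_i=\sum_{i\in s}c_i\varepsilon_i+O(\log N).$$
The limiting variance is therefore $5/4$, whereas $V_{11}+fV_{22}=1$. Evaluating $V_{11}$ with the weights $c_i$ gives $9/8$, which is also wrong.

### 3.2. Example 2: a penalty that is only pointwise small

Let $\phi\ge0$ be smooth, nonzero and supported in $[1,2]$, with $|\phi'|<1$. Add $n^{-1/2}\phi\{\sqrt n(t-1)\}$ to the SCAD derivative. At each fixed $t$, this term and its derivative eventually vanish, so (C6) holds.

By (i) and (ii), $X=\sqrt n(\widehat\beta-1)$ satisfies $X+\phi(X)=n^{-1/2}\sum_{i\in s}\varepsilon_i$ with probability tending to one. Hence $\mathrm{pr}(X\le x)\to\Phi\{x+\phi(x)\}$, where $\Phi$ is the standard normal distribution function. This limit is not normal.

### 3.3. Example 3: an informative design

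Low-order inclusion probabilities do not determine asymptotic normality; see [6]. The following design shows that the failure can persist under the joint law.

Split the population by the sign of $\varepsilon_i$ into strata of sizes $N_\pm$. Put $\nu_+=\lfloor N_+/2\rfloor$, $\nu_-=n-\nu_+$ and $\ell=\lfloor\sqrt N\rfloor$. Draw a fair sign $\sigma$, and then independent simple random samples of sizes $\nu_\pm\pm\sigma\ell$ from the strata. Use this design when $N$ is large and $N_\pm\ge N/3$, which almost surely holds eventually, and use the baseline design otherwise.

The inclusion probabilities are $\pi_\pm=\nu_\pm/N_\pm=1/2+O(1/N)$. The joint probabilities within and between strata are
$$\frac{\nu_\pm^2+\ell^2-\nu_\pm}{N_\pm(N_\pm-1)}\qquad\text{and}\qquad\frac{\nu_+\nu_--\ell^2}{N_+N_-}.$$
Both equal $\pi_i\pi_k+O(1/N)$, so (C2) holds. Moreover,
$$T_N(\beta)=\frac{\sqrt n\,\sigma\ell}{N}\Big(\frac{2-\beta}{\pi_+}+\frac{\beta}{\pi_-}\Big)=2\sqrt2\,\sigma+o(1),$$
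so (C5) holds with $\Omega(\beta)=8$.

By (i) and (ii), $\widehat\beta$ is the weighted sample mean with probability tending to one. Thus $\sqrt n(\widehat\beta-1)$ tends in law to the sum of $2\sqrt2\,\sigma$ and an independent $N(0,1/2)$ variable. The characteristic function $\cos(2\sqrt2\,t)e^{-t^2/4}$ has zeros, so the limit is not normal.

### 3.4. Example 4: the covariance of the active coefficients

Take $d=m=2$, $\beta_0=(1,0)^T$, $G_i=I$ and errors whose entries are independent fair signs. Let all $x_i$ equal a matrix $x$ for which $H=x^Tx$ has unit diagonal and off-diagonal entry $\rho\in(0,1)$.

Then $\Omega=H/2$ and $Q_N=H$, so the leading entry of $V_1+fV_2=H^{-1}$ is $1/(1-\rho^2)$. However, (i)–(iii) force $\widehat\beta_1$ to be the least squares estimator on the first covariate, with probability tending to one. Its limiting variance is 1, as given by (1).

## 4. Discussion

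The proof uses somewhat less than is assumed. It does not use $\pi_{ik}\ge a^*$. The eigenvalue bounds in (C4) are needed only for $H_N$, which matters because the unitwise bounds force $m_i\ge d$.

Conditions (C6)(i) and (C8) are used only for active coordinates, where convergence in the $o_p$ sense suffices. Condition (C6)(ii) is used only for inactive coordinates, where divergence in joint probability suffices. The proof therefore also covers the adaptive LASSO, $p_j'=\lambda/|\widetilde\beta_j|$, when $\sqrt n\lambda\to0$ and $n\lambda\to\infty$.

As in [18], the results concern a solution near $\beta_0$, with fixed dimension and fixed nuisance parameters. We do not claim that (C7) and (C8) are the weakest possible repairs.

## Appendix

### A.1. Technical details

Unmarked sums run over $U_N$. Put $r_N=N^{-1/4}$ and $\Xi_N=\sqrt n\,S_N(\beta_0)/N$, so that $\sqrt n\,\widehat S(\beta_0)/N=T_N+\Xi_N$. We begin with the usual variance bound under (C2); compare [4,18].

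**Lemma A.1.** *Under (C1) and (C2), there is a constant $K$ such that, for large $N$ and any vectors or matrices $v_i$ determined by $\mathcal F_N$,*
$$E_p\Big\|\sum z_iv_i\Big\|^2\le K\sum\|v_i\|^2 .$$

**Proof.** We have $E_pz_i^2\le1/a$ and $|E_pz_iz_k|\le|\pi_{ik}-\pi_i\pi_k|/a^2=O(1/N)$ uniformly in $i\ne k$. Hence $\max_i\sum_k|E_pz_iz_k|\le K$. Expand the square and use $2|\langle v_i,v_k\rangle|\le\|v_i\|^2+\|v_k\|^2$. ∎

In particular, $T_N=O_p(1)$ by (C4). Also $\Xi_N=O_P(1)$, since $E\|\Xi_N\|^2\le M^2$.

Fix $k\in\{d_a,d\}$ and define
$$B_N=\{\beta:\|\beta-\beta_0\|\le r_N,\ \beta_j=0\text{ for }j>k\}.$$
Let $P_N$ be the inverse of the leading $k\times k$ block of $H_N$, padded with zeros to size $d\times d$. These matrices are bounded.

**Lemma A.2.** *Assume (C1)–(C4) and (C7). Almost surely, for large $N$, the first $k$ coordinates of $S_N$ have a unique common zero $\bar\beta$ in $B_N$.*

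*Let $q_N:B_N\to\mathbb R^d$ be continuous, with $\sup\|q_N\|=o_p(n^{-1/2})$. Then there is a $\beta^*\in B_N$ at which the first $k$ coordinates of $\widehat S-Nq_N$ vanish with design probability tending to one, almost surely, and*
$$\sqrt n(\beta^*-\beta_0)=P_N(T_N+\Xi_N)+o_P(1),\tag{A.1}$$
$$\sqrt n(\beta^*-\bar\beta)=P_NT_N+o_p(1).\tag{A.2}$$

**Proof.** By the product rule, $D_i(\beta_0)+h_i(\beta_0)$ is linear in $y_i-Ey_i$. It is therefore centered, as is $u_i(\beta_0)$. Both sequences are bounded and independent over $i$. Since $\sum_{i\ge1}i^{-3/2}<\infty$, Kolmogorov's strong law shows that their partial sums are $o(N^{3/4})$ almost surely.

Fix such a sequence of responses. By Lemma A.1, survey weighting changes each sum by $O_p(N^{1/2})$. Together with (C7), this gives
$$N^{-1}\widehat S(\beta_0)=o_p(r_N),\qquad \sup_{B_N}\|N^{-1}\nabla\widehat S+H_N\|\le o_p(1)+\omega(r_N)/a=o_p(1).\tag{A.3}$$

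Consider the scoring map $\Psi(\beta)=\beta+N^{-1}P_N\widehat S(\beta)$. For $\beta,\gamma\in B_N$, we have $P_NH_N(\beta-\gamma)=\beta-\gamma$. The mean value inequality and (A.3) now give the key bound
$$\|\Psi(\beta)-\Psi(\gamma)\|\le\eta_N\|\beta-\gamma\|,\qquad \eta_N=o_p(1).\tag{A.4}$$

Put $b_N=\sup_{B_N}\|P_Nq_N\|$. With design probability tending to one,
$$\eta_N\le1/2\qquad\text{and}\qquad\|\Psi(\beta_0)-\beta_0\|+b_N\le r_N/2 .$$
On this event, the continuous map $\Psi-P_Nq_N$ sends the closed ball $B_N$ into itself, so it has a fixed point by Brouwer's theorem. Its fixed points are exactly the required zeros. Let $\beta^*$ be the lexicographically smallest one, which is a measurable choice, and put $\beta^*=\beta_0$ off the event.

The same argument applies to the census, with $S_N$ in place of $\widehat S$ and $q_N=0$. The event then holds for all large $N$. This gives $\bar\beta$, which is unique by (A.4).

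Return to the sample. On the above event, every $\gamma\in B_N$ satisfies $\|\beta^*-\Psi(\gamma)\|\le\eta_N\|\beta^*-\gamma\|+b_N$. The triangle inequality and $\eta_N\le1/2$ turn this into
$$\|\beta^*-\Psi(\gamma)\|\le2\eta_N\|\Psi(\gamma)-\gamma\|+2b_N.\tag{A.5}$$

For $\gamma=\beta_0$, we have $\sqrt n\{\Psi(\gamma)-\gamma\}=P_N(T_N+\Xi_N)=O_P(1)$, so (A.5) gives (A.1).

For $\gamma=\bar\beta$, we have $P_NS_N(\bar\beta)=0$, and hence $\sqrt n\{\Psi(\gamma)-\gamma\}=P_NT_N(\bar\beta)$. Since $\bar\beta$ is determined by $\mathcal F_N$, Lemma A.1 yields $E_p\|T_N(\bar\beta)-T_N\|^2\le KL^2r_N^2\to0$. Now (A.5) gives (A.2). ∎

We use the following elementary form of the central limit theorem, with $\iota^2=-1$. If $X_1,\dots,X_N$ are independent, centered and bounded by $cN^{-1/2}$, then
$$E\exp\Big(\iota\sum X_i\Big)=\exp\Big(-\frac12\sum EX_i^2\Big)+O(N^{-1/2}),\tag{A.6}$$
with a constant depending only on $c$. Indeed, corresponding factors have modulus at most one and differ by $O(N^{-3/2})$.

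Suppose that (C9) holds, and let $t_N$ be bounded and nonrandom. Condition on $\mathcal F_N$, which determines $\Xi_N$. Locally uniform convergence of characteristic functions, bounded convergence and (A.6) give
$$Ee^{\iota t_N^T(T_N+\Xi_N)}=E\big\{e^{\iota t_N^T\Xi_N}E_pe^{\iota t_N^TT_N}\big\}=e^{-t_N^T(\Omega+fQ_N)t_N/2}+o(1).\tag{A.7}$$

### A.2. Proof of Theorem 1

Apply Lemma A.2 with $k=d$ and $q_N=0$, and put $\widetilde\beta=\beta^*$. Here $\bar\beta=\beta_N$, so (i) follows from (A.2).

The statistic in (ii) equals $R_N\Omega^{-1/2}T_N+o_p(1)$, where $R_N=V_1^{-1/2}H_N^{-1}\Omega^{1/2}$ is nonrandom and orthogonal. Multiplication by $R_N$ or its inverse preserves convergence to $N(0,I)$, which proves (ii).

For (iii), combine (A.1) with (A.7) for $t_N=H_N^{-1}(V_1+fV_2)^{-1/2}t$. The right side of (A.7) tends to $e^{-\|t\|^2/2}$. ∎

### A.3. Proof of Theorem 2

Take $k=d_a$. Let the $j$th coordinate of $q_N(\beta)$ be $p_j'(|\beta_j|)\operatorname{sgn}(\beta_j)$ for $j\le d_a$, and zero otherwise. For large $N$, the active coordinates on $B_N$ stay in a fixed compact set that excludes zero. By (C8), Lemma A.2 applies. With $\widehat\beta=\beta^*$ and $\bar\beta=\beta_{N0}$, it gives (i), (ii) and (iii).

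For (iv), note that $N^{-1}\widehat S$ is $(L/a)$-Lipschitz near $\beta_0$. Uniformly in $0<\epsilon\le n^{-1/2}$,
$$N^{-1}|\widehat S_j(\widehat\beta\pm\epsilon e_j)|\le N^{-1}\|\widehat S(\beta_0)\|+\frac La\big(\|\widehat\beta-\beta_0\|+n^{-1/2}\big)=O_P(n^{-1/2}).$$
For $j>d_a$, we have $\widehat\beta_j=0$, and so
$$N^{-1}\widehat S_j^{\mathcal P}(\widehat\beta\pm\epsilon e_j)=O_P(n^{-1/2})\mp p_j'(\epsilon).$$
By (C6)(ii), the last term determines the sign for all these $\epsilon$ with probability tending to one.

For (v), the term $(H_{N1}+J_{01})^{-1}q_{01}$ is $o(n^{-1/2})$ by (C6)(i). Combine (A.1) with (A.7), taking $t_N$ to be $H_{N1}^{-1}(V_{11}+fV_{22})^{-1/2}t$ padded with zeros. By (1), $t_N^T(\Omega+fQ_N)t_N=\|t\|^2$, which proves (v). ∎

### A.4. Proof of Proposition 1

This subsection is not used above. It verifies (C9) by the method of typical distributions of weighted sums, due to [16] and developed for Bernoulli coefficients in [2].

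We use the following concentration inequality [3, Theorem 6.7]. Let $\psi$ be a bounded function of independent random variables, and let $\psi_i$ be its infimum over the $i$th argument with the others fixed. If $\sum_i(\psi-\psi_i)^2\le v$ everywhere, then
$$\mathrm{pr}(\psi-E\psi>\delta)\le e^{-\delta^2/(2v)}\qquad(\delta>0).\tag{A.8}$$

Fix $t\ne0$. The variables $\xi_i=t^Tu_i(\beta_0)$ are independent, centered and bounded by $b=M\|t\|$. They are also independent of the sample. Put $c=\sqrt n/N\le N^{-1/2}$ and
$$\chi_N(\xi)=E_p\exp\Big(\iota c\sum z_i\xi_i\Big)=E_pe^{\iota t^TT_N}.$$

We first find the mean of $\chi_N$. Lemma A.1 and bounded convergence allow us to take expectations in (C5), giving
$$c^2\sum E_pz_i^2\,E\xi_i^2\to t^T\Omega t .$$
Since $z_i^2-E_pz_i^2=(\pi_i^{-1}-2)z_i$, Lemma A.1 also shows that $s_N^2=c^2\sum z_i^2E\xi_i^2$ has variance $O(1/N)$. Thus $s_N^2\to t^T\Omega t$ in probability. Applying (A.6) conditionally on the sample, we obtain
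$$E\chi_N=Ee^{-s_N^2/2}+o(1)\to e^{-t^T\Omega t/2}.$$

Next, let $\psi$ be any of $\pm\operatorname{Re}\chi_N$ and $\pm\operatorname{Im}\chi_N$, viewed as a function on $[-b,b]^N$. For every unit vector $w$, Lemma A.1 gives
$$|w^T\nabla\psi|\le c\,E_p\Big|\sum z_iw_i\Big|\le\sqrt{K/N}.$$
Also $|\partial_i^2\psi|\le c^2E_pz_i^2\le1/(aN)$. Taylor's formula in the $i$th coordinate yields $0\le\psi-\psi_i\le2b|\partial_i\psi|+2b^2/(aN)$. Consequently,
$$\sum(\psi-\psi_i)^2\le\frac{8b^2K+8b^4/a^2}{N}.$$

By (A.8) and the Borel–Cantelli lemma, $\chi_N-E\chi_N\to0$ almost surely. Hence, almost surely, $E_pe^{\iota t^TT_N}\to e^{-t^T\Omega t/2}$ for all rational $t$. These characteristic functions are equicontinuous because $E_p\|T_N\|^2\le KM^2$. The convergence therefore extends to every $t$, which is (C9). ∎
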